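# Partial Constraint-Aware Role Mining Is NP-Complete: A Short Proof via Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**—Constraint-aware role mining (CRM) approximates a Boolean matrix by the product of a Boolean factor and a signed factor, where negative authorizations override positive ones. The main theoretical result of Lu, Vaidya, Atluri, and Hong is that completing such a product within a given error is NP-complete, whichever factor is fixed and whether or not over assignments are allowed. Their argument uses five reductions starting from three covering problems. We prove the same result with two direct reductions from vertex cover, each verified in a few lines. In both, the minimum error equals the size of a smallest vertex cover. We also recover their two theorems on set covering, so all five theorems of their paper follow from the NP-completeness of vertex cover alone.

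**Index Terms**—RBAC, constraint-aware role mining, EBMD, NP-completeness, vertex cover.

## 1 Introduction

In role-based access control (RBAC), users receive permissions through roles, and role mining infers the roles from the permissions that users already hold. Lu, Vaidya, Atluri, and Hong [7] added negative authorizations to this task in order to express exceptions and separation of duty. Their mining method alternates between the two factors of a matrix product, fixing one and optimizing the other. Either factor may be fixed, and the granting of unwanted permissions may be tolerated or forbidden. This gives four subproblems, and the main theoretical result of [7] is that all four are NP-complete.

The hardness has a simple cause. Take a graph, one role for each vertex, and a single user who wants one permission for each vertex.

**Negative role assignments.** Let each role contain the permission of its vertex and an unwanted permission for each incident edge. Assigning the roles of a vertex cover negatively, and all others positively, cancels every unwanted permission. The user loses just the permissions of the cover.

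**Negative permissions.** Let each role grant the permission of its vertex and deny those of its neighbors. The user can never hold both ends of an edge, so the lost permissions form a vertex cover.

For the path $u-v-w$, with roles written as the rows of the second factor, the two constructions give

$$
\begin{pmatrix}1&-1&1\end{pmatrix}\odot
\left(\begin{array}{ccc|cc}1&0&0&1&0\\0&1&0&1&1\\0&0&1&0&1\end{array}\right)
=\left(\begin{array}{ccc|cc}1&0&1&0&0\end{array}\right)
$$

and

$$
\begin{pmatrix}1&0&1\end{pmatrix}\odot
\begin{pmatrix}1&-1&0\\-1&1&-1\\0&-1&1\end{pmatrix}
=\begin{pmatrix}1&0&1\end{pmatrix}.
$$

Here $\odot$ is the product defined in Section 2. In each case the only error is at $v$, the vertex that covers both edges.

This paper makes two contributions. First, it shows that these two constructions prove all four hardness results, with no padding, intermediate problem, or change of threshold. Second, it supplies a correct proof for the conservative partial CRM II, whose reduction in [7] can turn a no-instance into a yes-instance (see Section 5).

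## 2 Extended Boolean Matrix Decomposition

In this section, we recall the product used in extended Boolean matrix decomposition (EBMD) [6], [7]. A matrix is *Boolean* if its entries lie in $\{0,1\}$ and *signed* if they lie in $\{-1,0,1\}$.

**Definition 1 ($\odot$ operator).** *Let one of $B_{m\times k}$ and $C_{k\times n}$ be signed and the other Boolean. The $(i,j)$ entry of $B\odot C$ is $1$ if the list*

$$b_{i1}c_{1j},\ \ldots,\ b_{ik}c_{kj}$$

*contains a $1$ and no $-1$. Otherwise it is $0$.*

When $B$ is the signed factor and Boolean rows are read as sets, row $i$ of the product is therefore

$$\Bigl(\bigcup_{l:\,b_{il}=1}C_l\Bigr)\setminus\Bigl(\bigcup_{l:\,b_{il}=-1}C_l\Bigr), \tag{1}$$

where $C_l$ is row $l$ of $C$. This is the form given in [7, Definition 3].

**Definition 2 (Error).** *Given a Boolean target $A_{m\times n}$, a position is wrong if $A$ and $B\odot C$ differ there. The error $\|A-B\odot C\|_1$ is the number of wrong positions. An over assignment is a position where $A$ has $0$ and $B\odot C$ has $1$.*

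## 3 Problems

We state the four subproblems of [7] in decision form. Throughout, the integer $t$ is part of the input.

**Problem 1 (Partial CRM I).** *Given Boolean $A_{m\times n}$, Boolean $C_{k\times n}$, and $t$, does some signed $B_{m\times k}$ have error at most $t$?*

**Problem 2 (Partial CRM II).** *Given Boolean $A_{m\times n}$, signed $B_{m\times k}$, and $t$, does some Boolean $C_{k\times n}$ have error at most $t$?*

**Problems 3 and 4 (Conservative partial CRM I and II).** *Does the given instance of Problem 1, respectively Problem 2, have a solution with error at most $t$ and without over assignments?*

Two set covering problems also appear in the theorems of [7]. We define them in the next section, where they are needed. Table 1 locates each result.

**TABLE 1. The Theorems of [7] and Their Proofs in This Paper**

| Problem | In [7] | Reduced there from | Here |
|---|---|---|---|
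| Partial CRM I | Theorem 1 | basis usage | Theorem 1 |
| Conservative partial CRM I, extended RBSC I | Theorem 2 | red-blue set cover (RBSC) | Theorems 1 and 2 |
| Partial CRM II | Theorem 3 | basis usage | Theorem 3 |
| Equal ±PSC | Theorem 4 | positive-negative partial set cover (±PSC) | Theorem 4 |
| Conservative partial CRM II | Theorem 5 | equal ±PSC | Theorem 3 |

## 4 Computational Complexity Analysis

Every problem in Table 1 is in NP, since the missing factor or the chosen sets can be guessed and evaluated in polynomial time. For hardness, we use only Karp's theorem that the following problem is NP-complete [4].

**Problem 5 (Vertex cover).** *Given a simple graph $G=(V,E)$ and a positive integer $t$, is there a set $K\subseteq V$ with $|K|\le t$ that contains an endpoint of every edge?*

Fix an instance $(G,t)$. Each construction below takes polynomial time and keeps the threshold $t$. For $v\in V$, define a subset of the disjoint union $V\cup E$ by

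$$S_v=\{v\}\cup\{e\in E: v\text{ is an endpoint of }e\}.$$

**Theorem 1.** *The partial CRM I and the conservative partial CRM I are NP-complete, even when $A$ has one row.*

**Proof.** Index the columns by $V\cup E$. Let $A$ be the indicator row of $V$, and let $C$ have one row for each vertex $v$, namely the indicator of $S_v$. For a signed row $B=(b_v)_{v\in V}$, the product $B\odot C$ has $1$ at the vertex $v$ exactly when $b_v=1$. It has $1$ at the edge $uv$ exactly when $\{b_u,b_v\}$ contains $1$ but not $-1$.

Given a vertex cover $K$, put $b_v=-1$ on $K$ and $b_v=1$ elsewhere. The product is $0$ at every edge. So there is no over assignment, and the error is $|K|$.

Conversely, take any $B$. For each edge $uv$, one of the three positions $u$, $v$, $uv$ is wrong: if the first two are right, then $b_u=b_v=1$, which puts a $1$ at $uv$. Hence the wrong vertices, together with one endpoint of each wrong edge, form a vertex cover. Its size is at most the error.

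In both problems, then, error at most $t$ is attainable if and only if $G$ has a vertex cover of size at most $t$. □

In [7], the conservative half of this result is stated in the language of sets.

**Problem 6 (Extended RBSC I).** *Given a family of subsets of a finite set of red and blue elements, and $t$, are there subfamilies $\mathcal C_1,\mathcal C_2$ such that $(\bigcup\mathcal C_1)\setminus(\bigcup\mathcal C_2)$ contains no red element and all but at most $t$ blue elements?*

**Theorem 2.** *The extended RBSC I is NP-complete.*

**Proof.** A set lying in both subfamilies can be removed from $\mathcal C_1$ without effect. By (1), the problem is thus the conservative partial CRM I with one row. The blue elements are the ones of $A$, the sets are the rows of $C$, and $\mathcal C_1,\mathcal C_2$ are the rows given signs $1,-1$, respectively. Theorem 1 applies. □

Next, we let the signed factor be the fixed one.

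**Theorem 3.** *The partial CRM II and the conservative partial CRM II are NP-complete, even when $A$ is a single column of ones.*

**Proof.** Let $A$ be the column of ones indexed by $V$. Over assignments are then impossible, so the two problems coincide. Let $B$ be the identity matrix minus the adjacency matrix of $G$. For a Boolean column $C=(c_v)_{v\in V}$,

$$(B\odot C)_v=1\iff c_v=1\text{ and }c_u=0\text{ for every neighbor }u\text{ of }v. \tag{2}$$

Given a vertex cover $K$, put $c_v=0$ on $K$ and $c_v=1$ elsewhere. A vertex outside $K$ has all its neighbors in $K$, so by (2) the error is $|K|$.

Conversely, take any $C$. By (2), the product cannot be $1$ at both ends of an edge. The wrong positions therefore form a vertex cover, whose size is the error. □

This completes the proof for the four CRM subproblems. The remaining theorem of [7] serves there as a step toward the conservative partial CRM II. We no longer need that step, but we include it for completeness. Its proof is a known construction (see Section 5), with extra elements to balance the two sides.

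**Problem 7 (Equal ±PSC).** *Given disjoint finite sets $P,N$ of equal size, a family of subsets of $P\cup N$, and $t$, is there a subfamily whose union $U$ has cost $|P\setminus U|+|N\cap U|\le t$?*

**Theorem 4.** *The equal ±PSC is NP-complete.*

**Proof.** Let $V'$ and $E'$ be fresh copies of $V$ and $E$. Put $P=E\cup V'$ and $N=V\cup E'$, so that $|P|=|N|$. The family consists of $V'$ and all the sets $S_v$.

Given a vertex cover $K$, choosing $V'$ and the $S_v$ with $v\in K$ costs $|K|$.

Conversely, given any subfamily, let $K$ be the set of vertices $v$ for which $S_v$ is chosen. The cost is at least $|K|$ plus the number of edges with no endpoint in $K$. Adding one endpoint of each such edge to $K$ gives a vertex cover whose size is at most the cost. □

**Remark.** Vertex cover remains NP-complete on graphs of maximum degree three [3]. The same proofs therefore show that the four CRM subproblems are NP-complete even when every given role has at most four nonzero entries. Here a role is a row of $C$ in Theorem 1 and a column of $B$ in Theorem 3.

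## 5 Related Work

EBMD was introduced by Lu et al. [6] and is also treated in Lu's dissertation [5]. The NP-completeness statements in Table 1 are those of the journal paper [7], and our comparison is with the proofs given there. Those proofs rely on the hardness of red-blue set cover, due to Carr et al. [2], and of basis usage and ±PSC, studied by Miettinen [8], [9]. The partial CRM II follows there at once from basis usage. The other three subproblems each receive a separate argument involving padding.

Charging for a set by giving it a red element of its own goes back to the reduction from set cover in [2]. Boileau et al. [1, Lemma 4 and Theorem 11] use the sets $S_v$, with unwanted vertices and wanted edges, for a problem whose objective is $|P|$ minus the ±PSC cost. Our Theorem 4 is that argument with balancing elements added. Theorem 1 uses the same sets with the colors exchanged, so that the negatively assigned roles form the cover. This is what lets one instance serve both the ordinary and the conservative problem. Theorem 3 applies the familiar encoding of graph edges as pairwise conflicts. We know of no earlier use of either construction for the CRM subproblems.

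Two reductions in [7] need correction as printed, although the theorems are true.

- The proof of [7, Theorem 1] prepends $2t$ columns of ones to both matrices of a basis usage instance, which is Problem 1 with $B$ required to be Boolean. The yes-instance $A=(0,0)$, $C=(1,1)$, $t=1$ becomes $A=(1,1,0,0)$, $C=(1,1,1,1)$, where every $B$ has error $2$. Adding a zero row to $C$ before padding repairs this.

- The proof of [7, Theorem 5] merges each pair $p_j\in P$, $n_j\in N$ into one permission and equates the error with the ±PSC cost. However, a pair can cost $2$, while a permission contributes at most $1$ to the error. For $P=\{p_1,p_2\}$, $N=\{n_1,n_2\}$, and the family $\{\{p_1,n_2\},\{p_2,n_1\}\}$, every subfamily costs $2$. The constructed roles are $(1,-1)$ and $(-1,1)$, and either one alone has error $1$ against the target $(1,1)$. For $t=1$, a no-instance thus becomes a yes-instance. Theorem 3 above replaces this reduction.

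## 6 Conclusions

The four partial CRM problems are NP-complete because each contains vertex cover. When the Boolean factor is fixed, it suffices to place the identity matrix beside the incidence matrix of a graph. When the signed factor is fixed, it suffices to subtract the adjacency matrix from the identity. In both cases a smallest cover gives an optimal solution without over assignments, so the conservative versions need no separate argument.
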